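# DENSITY OF SOLVABLE POTENTIALS FOR A FIXED NONCONVEX INTEGRAND: THE CRITICAL DIMENSION IS TWO

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Given a lower semicontinuous superlinear $h:\mathbb R^n\to\mathbb R$, consider the continuous $g$ for which $\int_0^T g(x)+h(x')\,dt$ attains its minimum for every $T$ and every pair of endpoints. We show that for $n=2$ these $g$ are always dense in $\mathscr C(\mathbb R^2)$, while for each $n\ge3$ they can be nowhere dense. When $h$ is the minimum of two strictly convex quadratic polynomials, we determine exactly when density holds. For these integrands, the failure of density survives all $C^2$-small perturbations of $h$.

## INTRODUCTION

When $h$ is not convex, the problem

$$\text{(P)}\qquad \text{Minimize } J(x)=\int_0^T g(x(t))+h(x'(t))\,dt,\qquad x(0)=a,\quad x(T)=b,$$

posed in $W^{1,1}([0,T],\mathbb R^n)$, may have no solution. Let $\mathscr S(h)$ be the set of potentials $g\in\mathscr C(\mathbb R^n)$ for which (P) has a solution for all $T>0$, $a$, $b$. For $n=1$, Cellina and Mariconda [C-M] found a set of potentials, dense for uniform convergence on compacta, that gives existence for every lower semicontinuous $h$ satisfying growth conditions. They observed that their main tool fails for $n>1$ (see [A-M]), and suggested that a weaker statement, such as density in both $g$ and $h$, should hold in general.

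The scalar problem has since been studied in depth, notably in [F-M-O] and [C-P]. For $n>1$, existence holds when $g$ is concave, under growth conditions [C-C]. There are also generic existence theorems [Z], in which the whole integrand is perturbed, time dependence being allowed. These results do not decide whether a small change of $g$ alone can make all the boundary value problems solvable at once.

The purpose of this note is to show that the answer depends on the dimension, even when the new potential is chosen with full knowledge of $h$. In the plane, $\mathscr S(h)$ is dense for every finite, lower semicontinuous, superlinear $h$ (Theorem 2). For $n\ge3$ and

$$h(\xi)=\min\Big\{\sum_{i=1}^n(\xi_i+1)^2,\ \sum_{i=1}^n i\,(\xi_i-1)^2\Big\},\tag{1}$$

the set $\mathscr S(h)$ is nowhere dense, and contains no potential that tends to $+\infty$ at infinity. The reason is that the direction in which $h$ forces oscillations turns as the speed along a certain line changes, and no compact set of minimum points of $g$ leaves room for all of these oscillations. For the minimum of two strictly convex quadratic polynomials, a rank condition decides between density and nowhere density (Theorem 1).

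As a consequence, the joint density suggested in [C-M], understood for all boundary data, is false when perturbations of $h$ are measured in $C^2$. It is true for uniform perturbations of a continuous $h$ (Remark (a)).

From [C-M] we take the idea of flattening the potential near its minima, and the one-sided rearrangement of Amar and Cellina [A-C]. We combine them with a series of Weierstrass type, which supplies at small scales the concavity that [C-C] assumes globally.

## NOTATION AND PRELIMINARY RESULTS

Throughout, $h$ satisfies the following

**Growth condition G.** The function $h:\mathbb R^n\to\mathbb R$ is lower semicontinuous and $h(\xi)/|\xi|\to+\infty$ as $|\xi|\to\infty$.

The polar $H=h^*$ and the bipolar $f=h^{**}$ are then finite convex functions. Replacing $h$ by $f$ in $J$ gives the relaxed functional $J^{**}$. By Tonelli's theorem, the relaxed problem has a solution when $g$ is bounded and continuous. Set

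$$O=\{\xi:h(\xi)>f(\xi)\},\qquad C(p)=\{\eta:h(\eta)=p\cdot\eta-H(p)\},$$
$$V(\xi)=\operatorname{span}\{v:f(\xi+v)+f(\xi-v)=2f(\xi)\}.$$

The map $p\mapsto C(p)$ has closed graph and is bounded on bounded sets.

**Lemma 1.** *Every $\xi$ is a convex combination, with positive weights, of finitely many points $\xi_r$ that belong to $C(p)$ for all $p\in\partial f(\xi)$ and satisfy $\operatorname{span}\{\xi_r-\xi\}=V(\xi)$. In particular, $V(\xi)\ne\{0\}$ for $\xi\in O$.*

*Proof.* Under (G), every $\xi$ has a representation as a finite convex combination $\sum\lambda_r\xi_r$, $\lambda_r>0$, with $f(\xi)=\sum\lambda_rh(\xi_r)$ [E-T, Chapter IX]. For $p\in\partial f(\xi)$, the nonnegative numbers $h(\xi_r)-p\cdot\xi_r+H(p)$ have weighted mean zero, so $\xi_r\in C(p)$. Hence $f$ is affine on $\operatorname{co}\{\xi_r\}$, and $\xi_r-\xi\in V(\xi)$. If $V(\xi)\neq\{0\}$, take a basis of it made of vectors $v$ as in its definition, and average representations of the points $\xi\pm v$. The result is a representation of $\xi$ with the required span. □

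**Definition.** A chain of subspaces $\{0\}=E_0\subsetneq E_1\subsetneq\dots\subsetneq E_m=\mathbb R^n$ is *adapted* to $h$ if, for all $l<m$ and $\xi\in E_l\cap O$,

$$V(\xi)\subset E_l\qquad\text{or}\qquad E_{l+1}\subset E_l+V(\xi).$$

Let $D_i$ be the closed ball of $E_i$ centered at $0$, of radius $1/(m-1)$ for $1\le i<m$ and of radius $1$ for $i=m$. Set $K_0=\{0\}$, $K_i=D_1+\dots+D_i$, and $K=K_m$.

**Lemma 2.** *Let the chain be adapted to $h$. Let $a,b\in K$, $\tau>0$, and $\xi=(b-a)/\tau$. Then there is a Lipschitz curve $y:[0,\tau]\to K$ from $a$ to $b$ with $\int_0^\tau h(y')\,dt=\tau f(\xi)$.*

*Proof.* If $\xi\notin O$, take $y$ affine. Otherwise let $V=V(\xi)\neq\{0\}$ and let $\xi_r$ be as in Lemma 1. Any curve from $a$ to $b$ with $y'\in\{\xi_r\}$ a.e. has the required integral. We prove by induction on $i$ that such a curve exists in $K_i$ whenever $a,b\in K_i$, $b-a=\tau\xi$, and $V\subset E_i$. The case $i=0$ is void. Interiors are taken in $E_i$.

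Suppose that, for some $v\in V$ with $\xi\pm v\in\operatorname{co}\{\xi_r\}$,

$$y_0(t)=a+t\xi+\min(t,\tau-t)\,v\in\operatorname{int}K_i\qquad(0<t<\tau).\tag{2}$$

Take a locally finite partition of $(0,\tau)$ into intervals on which $y_0$ is affine. On each of them, replace $y_0$ by a broken line with slopes $\xi_r$ and the same endpoints. For a fine enough partition the resulting curve lies in $K_i$, as required.

If $(a+b)/2\in\operatorname{int}K_i$, then (2) holds with $v=0$. Otherwise $[a,b]$ lies in a face $F$ of $K_i$ with outer unit normal $\nu\in E_i$. This face is the sum of the corresponding faces of $D_1,\dots,D_i$. It is therefore a translate of $K_l$, where $l<i$ is the largest index with $\nu\perp E_l$. In particular $\xi\in E_l$.

At each point of $F$, the set $K_i$ contains a translate of $D_i$ with outer normal $\nu$ at that point. So if some $v\in V$ has $v\cdot\nu<0$, a small positive multiple of it satisfies (2). If instead $V\perp\nu$, then $E_l+V$ does not contain $E_{l+1}$. Hence $V\subset E_l$, and the inductive hypothesis applies to $F$. □

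We now describe the potentials used in the existence proofs. Set

$$q(x)=\operatorname{dist}(x,K_{m-1})^2-1,\qquad\Lambda=10\,\mathbb Z^n,\qquad P=K+\Lambda,$$

and write $\Delta_zu(x)=u(x+z)+u(x-z)-2u(x)$. Then $q\in C^1$, $K=\{q\le0\}$, $|\nabla q|\ge2$ outside $K$, and $\Delta_zq\le2|z|^2$.

Fix a set $\mathscr E$ of $2n-1$ unit vectors, any $n$ of which are independent (for $n=1$, a single vector). Let $(e_k)$ run periodically through $\mathscr E$, and set

$$\delta_k=4^{-k^2},\qquad W(x)=\sum_{k\ge1}\delta_k^{3/2}\cos(e_k\cdot x/\delta_k).$$

The function $W$ is of class $C^1$, and $W$ and $\nabla W$ are bounded.

**Definition.** A *corrector* is a function $R=R_0+\rho W$, where $R_0,\rho\in C^2(\mathbb R^n)$ vanish on $P$, $\rho\ge0$, $|R|\le1$, and $|\nabla R|\le1$. The *model potentials* with corrector $R$ are the functions

$$G=G_0+R,\qquad G_0(x)=\min_{j\in\Lambda}\big(c_j+q^+(x-j)\big),$$

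where $(c_j)$ is bounded and $|c_j-c_l|\le|j-l|$. An index attaining the minimum is *active* at $x$. A *free arc* for $(G,h)$ is a minimizer $x$ of $J^{**}$, with $g=G$ and given endpoints on an interval $[t_0,t_1]$, such that $x(t)\notin P$ for $t_0<t<t_1$.

To build correctors we use a standard consequence of partitions of unity. Given an open set $U$ and a continuous $\varepsilon:U\to(0,\infty)$, there is a smooth $\rho$, positive on $U$ and zero elsewhere, with $\rho+|\nabla\rho|\le\varepsilon$ on $U$.

**Proposition 1.** *Fix a chain adapted to $h$ and a corrector $R$. Assume that, for every model potential $G$, every $\lambda>0$, and every free arc $x$ for $(G,\lambda h)$, some curve $y$ with the same endpoints satisfies $J(y)\le J^{**}(x)$, both functionals being those of $(G,\lambda h)$. Then $\mathscr S(h)$ is dense.*

*Proof.* We first show that $G\in\mathscr S(\lambda h)$. The chain is also adapted to $\lambda h$, so we may take $\lambda=1$.

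If $|x-j|\le3$ and $l\in\Lambda$ is at distance $d\ge10$ from $j$, then $q^+(x-l)-q^+(x-j)\ge(d-4)^2-9>d$. Thus only $j$ is active at $x$. Since $q^+\ge2\operatorname{dist}(\cdot,K)$, we obtain

$$G=c_j\ \text{ on }K+j,\qquad G(x)\ge c_j+\operatorname{dist}(x,K+j)\ \text{ for }|x-j|\le3.\tag{3}$$

Let $x$ solve the relaxed problem, and choose $\tau>0$ so that $|x(t)-x(s)|\le1$ for $|t-s|\le\tau$. Suppose that $s<t\le s+\tau$ and $x(s),x(t)\in P$. These two points lie in the same $K+j$, and $|x-j|\le3$ on $[s,t]$. By (3) and Jensen's inequality, the affine curve joining them is strictly better than $x$ unless $x([s,t])\subset K+j$.

Hence $x^{-1}(P)$ is a finite union of points and closed intervals. On these intervals replace $x$ by the curves of Lemma 2, and on the complementary intervals use the assumption. We obtain $y$ with $J(y)\le J^{**}(x)\le\inf J$, so $y$ solves (P).

Now let $g_0$ be bounded and $N$-Lipschitz, with $N>0$. Such functions are dense in $\mathscr C(\mathbb R^n)$. For $r>0$ set $c(x)=g_0(rx)/(Nr)$ and $c_j=c(j)$. Since $c$ is $1$-Lipschitz and $q$ grows quadratically, $|G-c|\le C$ with $C$ depending only on $n$. Thus $g(x)=Nr\,G(x/r)$ satisfies $|g-g_0|\le CNr$. The substitution $x(t)=r\,y(t/r)$ turns the problem for $(g,h)$ into one for $(G,h/(Nr))$. Therefore $g\in\mathscr S(h)$. □

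The first two parts of the next lemma are standard necessary conditions, proved here for completeness.

**Lemma 3.** *Let $x$ be a free arc, let $j(t)$ be a measurable choice of an index active at $x(t)$, and set $\gamma(t)=\nabla q(x(t)-j(t))+\nabla R(x(t))$. Then $|\gamma|\ge1$ on $(t_0,t_1)$, and:*

(i) *$x$ is Lipschitz, and there is a Lipschitz $p$ with $p'=\gamma$ and $p\in\partial f(x')$ a.e.;*

(ii) *$\gamma(t)\perp V(x'(t))$ a.e.;*

(iii) *$V(x'(t))=\{0\}$ for a.e. $t$ such that $\rho(x(t))>0$ and $x'(t)\ne0$.*

*Proof.* The function $\gamma$ is bounded, and $|\gamma|\ge2-1$.

(i) Near $x(t)$ we have $G\le c_{j(t)}+q(\cdot-j(t))+R$, with equality at $x(t)$. Compare $x$ with $x+\varepsilon z$, where $z\in W_0^{1,1}$, and let $\varepsilon\downarrow0$. The convexity of $f$ and Fatou's lemma give

$$\int f(x'+z')-f(x')+\gamma\cdot z\,dt\ge0.$$

Let $\Gamma$ be a primitive of $\gamma$, and set $\Phi(d)=\inf\{\int f(u)-\Gamma\cdot u:u\in L^1,\ \int u=d\}$. Integrating by parts, we see that $x'$ attains $\Phi(d_0)$, where $d_0=x(t_1)-x(t_0)$. The function $\Phi$ is finite and convex, so it has a subgradient $p_0$ at $d_0$. With $p=p_0+\Gamma$, the function $x'$ minimizes $\int f(u)-p\cdot u$ over all of $L^1$. Hence $p\in\partial f(x')$ a.e., and $x'\in\partial H(p)$ is bounded.

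(ii) Let $t$ be a point where $p(t)\in\partial f(x'(t))$, $p'(t)=\gamma(t)$, and the Lipschitz function $H\circ p$ is differentiable. Suppose $f(x'(t)+v)+f(x'(t)-v)=2f(x'(t))$. Then $p(t)\in\partial f(\xi)$ for both points $\xi=x'(t)\pm v$. For each of them, $s\mapsto H(p(s))-\xi\cdot p(s)$ has a minimum at $t$, so $(H\circ p)'(t)=\xi\cdot\gamma(t)$. Subtracting gives $\gamma(t)\cdot v=0$.

(iii) Fix $x_*\notin P$ and $C>0$. Uniformly for $|y-x_*|,|z|\le C\delta_k$, we have

$$\Delta_zG(y)\le-2\rho(x_*)\,\delta_k^{3/2}\cos\frac{e_k\cdot y}{\delta_k}\Big(1-\cos\frac{e_k\cdot z}{\delta_k}\Big)+o(\delta_k^{3/2}).\tag{4}$$

Indeed, using an index active at $y$ gives $\Delta_z(G_0+R_0)(y)\le O(\delta_k^2)$. In $\rho W$, the terms of index less than $k$ contribute $O(\delta_k^2\sum_{i<k}\delta_i^{-1/2})=o(\delta_k^{3/2})$. The sum of the terms of index greater than $k$ is itself $o(\delta_k^{3/2})$. In the $k$th term, replacing $\rho$ by $\rho(x_*)$ causes an error $O(\delta_k^{5/2})$.

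Fix $e\in\mathscr E$. Choose a measurable $v(t)$ maximizing $e\cdot v$ on the compact symmetric set

$$\{v:|v|\le1,\ f(x'(t)+v)+f(x'(t)-v)=2f(x'(t))\}.$$

Let $t_*\in(t_0,t_1)$ be a Lebesgue point of $v$ at which $x$ is differentiable, $\rho(x(t_*))>0$, and $\mu=|e\cdot x'(t_*)|>0$. We show that $e\cdot v(t_*)=0$.

Consider large $k$ with $e_k=e$. Choose $s_k\in[0,2\pi/\mu]$ with $e\cdot x(t_*)/\delta_k+s_k\,e\cdot x'(t_*)\in2\pi\mathbb Z$, and set

$$\tau_k(\sigma)=t_*+\delta_k(s_k+\sigma),\qquad 0\le\sigma\le1/\mu.$$

Then $\cos(e\cdot x(\tau_k(\sigma))/\delta_k)\to\cos\mu\sigma$ uniformly. Divide $[0,1/\mu]$ into $n+1$ equal parts. By linear algebra there is $\theta_k$, constant on each part, with $\max|\theta_k|=1$ and $\int_0^{1/\mu}\theta_k\,(v\circ \tau_k)=0$. Define

$$z_k(\tau_k(\sigma))=\delta_k\int_0^\sigma\theta_k\,(v\circ \tau_k),$$

and set $z_k=0$ at all other times. Since $f(x'+z_k')+f(x'-z_k')=2f(x')$ a.e., comparing $x$ with $x\pm z_k$ gives $\int\Delta_{z_k(t)}G(x(t))\,dt\ge0$.

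Along a subsequence, $\theta_k\to\theta\not\equiv0$, and $z_k(\tau_k(\sigma))/\delta_k\to\Theta(\sigma)v(t_*)$ uniformly, where $\Theta(\sigma)=\int_0^\sigma\theta$. Dividing by $\delta_k^{5/2}$ and using (4), we obtain

$$\int_0^{1/\mu}\cos(\mu\sigma)\,\big[1-\cos\big(\Theta(\sigma)\,e\cdot v(t_*)\big)\big]\,d\sigma\le0.$$

Here $\cos\mu\sigma>0$, while $\Theta$ is continuous, vanishes at $0$, and is not identically zero. Hence $e\cdot v(t_*)=0$, that is, $e\perp V(x'(t_*))$.

Finally, if $x'(t)\neq0$, at least $n$ vectors $e\in\mathscr E$ satisfy $e\cdot x'(t)\ne0$, and they span $\mathbb R^n$. This proves (iii). □

**Proposition 2.** *Assume that some chain is adapted to $h$, and that either $h(0)=f(0)$ or $f$ is differentiable at $0$. Then $\mathscr S(h)$ is dense.*

*Proof.* Take a corrector with $R_0=0$ and $\rho>0$ outside $P$. For a free arc $x$, let $E=\{t:x'(t)\in O\}$. By Lemmas 1 and 3(iii), $x'=0$ a.e. on $E$. If $h(0)=f(0)$, it follows that $E$ is null. Otherwise $p=\nabla f(0)$ a.e. on $E$, so $\gamma=p'=0$ a.e. on $E$. Since $|\gamma|\ge1$, the set $E$ is again null. Thus $J(x)=J^{**}(x)$. The same holds for $\lambda h$, and Proposition 1 applies. □

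## MAIN RESULTS

Say that $g$ has a *pit* if $\min_{\overline\Omega}g<\min_{\partial\Omega}g$ for some nonempty bounded open set $\Omega$. Every $g$ tending to $+\infty$ at infinity has a pit. The potentials with a pit form an open subset of $\mathscr C(\mathbb R^n)$. This subset is also dense, as one sees by subtracting a small and sufficiently narrow bump.

A *double well* is a function $h=\min(h_1,h_2)$, where $h_1,h_2$ are strictly convex and satisfy (G). Each point of $C(p)$ then minimizes one of the functions $\eta\mapsto h_i(\eta)-p\cdot\eta$, which have unique minimizers $\eta_1,\eta_2$. If $\xi\in O$ and $p\in\partial f(\xi)$, Lemma 1 shows that $C(p)=\{\eta_1,\eta_2\}$, with $\xi$ strictly between these points. Moreover, $h_i(\eta_i)<h_{3-i}(\eta_i)$, and the two points do not depend on the choice of $p$. We set

$$v(\xi)=\eta_2-\eta_1,\qquad\text{so that}\quad V(\xi)=\mathbb R\,v(\xi).$$

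When $0\in O$, we write $v_0=v(0)$.

**Theorem 1.** *Let $h=\min(Q_1,Q_2)$, where $Q_1,Q_2$ are quadratic polynomials on $\mathbb R^n$ with positive definite Hessians $A_1,A_2$. Set $M=A_2^{-1}A_1$.*

(i) *If $h(0)>h^{**}(0)$ and $v_0,Mv_0,M^2v_0$ are linearly independent, then no potential with a pit belongs to $\mathscr S(h)$. In particular, $\mathscr S(h)$ is nowhere dense. There is $\varepsilon>0$ such that the same conclusions hold for every double well $\min(h_1,h_2)$ with $\sup|h_i-Q_i|<\varepsilon$, $i=1,2$.*

(ii) *In all other cases, $\mathscr S(h)$ is dense.*

For the integrand (1), $v_0=(2,\dots,2)$ and $M=\operatorname{diag}(1,\frac12,\dots,\frac1n)$, so (i) applies whenever $n\ge3$.

*Proof.* Call a double well *twisted* if $0\in O$ and there are $s_1<s_2$ such that:

(T1) $sv_0\in O$ and $v(sv_0)\notin\mathbb Rv_0$ for all $s\in[s_1,s_2]$;

(T2) $v_0$, $v(s_1v_0)$, $v(s_2v_0)$ are linearly independent.

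*Claim* (a). If $h$ is a twisted double well, no $g$ with a pit belongs to $\mathscr S(h)$.

*Proof of the claim.* Suppose that $g\in\mathscr S(h)$ has a pit $\Omega$. Let $g_*=\min_{\overline\Omega}g$, and let $X\subset\Omega$ be the compact set where this minimum is attained. By (T2), the set

$$\{\nu\in v_0^\perp:\ \nu\cdot v(s_1v_0)<0<\nu\cdot v(s_2v_0)\}$$

is nonempty and open in $v_0^\perp$. The support function of the projection of $X$ onto $v_0^\perp$ is differentiable almost everywhere in $v_0^\perp$. So for some $\nu$ in the above set, $\nu\cdot x$ has a single maximum point on that projection. The set $I$ of maximum points of $\nu\cdot x$ on $X$ then lies on one line parallel to $v_0$.

The map $v$ is continuous on $O$, as shown in Claim (b) below. Hence $\nu\cdot v(sv_0)=0$ for some $s\in[s_1,s_2]$. We choose a point $a$ and a velocity $\xi$ as follows.

- If $I$ contains a nondegenerate segment, let $a$ be its midpoint and $\xi=sv_0$.
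- Otherwise, let $a$ be any point of $I$ and $\xi=0$.

In both cases $\xi\in O$, $\nu\cdot\xi=\nu\cdot v(\xi)=0$, and $a+t\xi\in I$ for small $t\ge0$. Let $\eta_1,\eta_2$ be the two points associated with $\xi$. Both are orthogonal to $\nu$.

For small $T$, let $x_T$ solve (P) with $b=a+T\xi$. Broken lines with slopes $\eta_1,\eta_2$ approximate $a+t\xi$ uniformly, so

$$J(x_T)\le T\,(g_*+f(\xi)).\tag{5}$$

We show that some $x_T$ stays in $\Omega$. If not, $\int_0^T|x_T'|\ge\operatorname{dist}(a,\partial\Omega)$ for all small $T$, and (G) gives $\int_0^Th(x_T')\to+\infty$ as $T\to0$. By (5), $m_T=\min_tg(x_T(t))\to-\infty$. Insert in $x_T$ a stop of length $1-2T$ at a point where this minimum is attained, and append the return from $b$ to $a$ with velocity $-\xi$. This gives a loop at $a$, defined on $[0,1]$, of cost at most

$$T\big(2g_*+f(\xi)+h(-\xi)\big)+(1-2T)\big(m_T+h(0)\big)\longrightarrow-\infty.$$

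The problem on $[0,1]$ with both endpoints $a$ then has no solution, contrary to $g\in\mathscr S(h)$.

Let $x=x_T$ stay in $\Omega$, and let $p\in\partial f(\xi)$. Inequality (5) reads

$$\int_0^T\big(g(x)-g_*\big)\,dt+\int_0^T\big(h(x')-p\cdot x'+H(p)\big)\,dt\le0.$$

Both integrands are nonnegative. Thus $x(t)\in X$ for all $t$, and $x'\in\{\eta_1,\eta_2\}$ a.e. Consequently $\nu\cdot x$ is constant, and $x$ stays in $I$.

In the first case this forces $x'\in\mathbb Rv_0$, whereas $\eta_1,\eta_2\notin\mathbb Rv_0$ by (T1). In the second case it forces $x$ to be constant, whereas $\eta_1,\eta_2\ne0$. Either way we have a contradiction.

*Claim* (b). For every double well, $v$ is continuous on $O$. If $\min(h_1,h_2)$ is twisted, so is every double well whose two functions are uniformly close enough to $h_1,h_2$.

*Proof of the claim.* Consider double wells with $h_i^k\to h_i$ uniformly, and let $\xi^k\to\xi\in O$. Then $h^k\to h$ and $f^k\to f$ uniformly, so $\xi^k\in O^k$ for large $k$. Subgradients $p^k\in\partial f^k(\xi^k)$ form a bounded sequence, and so do the minimizers $\eta_i^k$ of $h_i^k(\eta)-p^k\cdot\eta$.

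For any limit point $(p,\eta_1,\eta_2)$, we have $p\in\partial f(\xi)$, and $\eta_i$ minimizes $h_i(\eta)-p\cdot\eta$. Hence $v^k(\xi^k)\to v(\xi)$. Taking $h_i^k=h_i$ gives the continuity of $v$. Since $[s_1,s_2]$ is compact, (T1) and (T2) persist for large $k$.

For the remaining claims, let $h=\min(Q_1,Q_2)$ with $0\in O$. Subtracting an affine function from $h$ and changing variables linearly preserve the hypotheses and the conclusions. We may therefore assume that $A_1$ is the identity and that

$$Q_i(\xi)=\tfrac12A_i(\xi-\zeta_i)\cdot(\xi-\zeta_i),\qquad\zeta_1=-\lambda_0v_0,\quad\zeta_2=(1-\lambda_0)v_0,\quad0<\lambda_0<1.$$

The matrix $B=M-\mathrm{Id}$ is symmetric, with eigenvalues greater than $-1$. The minimizers of $Q_i(\eta)-p\cdot\eta$ are $\zeta_1+p$ and $\zeta_2+Mp$. Both belong to $C(p)$ when $Q_1^*(p)=Q_2^*(p)$, that is, when

$$\tfrac12Bp\cdot p+v_0\cdot p=0.\tag{6}$$

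Thus $O$ consists exactly of the points

$$\xi=(\mathrm{Id}+\lambda B)p+(\lambda-\lambda_0)v_0,\tag{7}$$

where $0<\lambda<1$, $p$ satisfies (6), and $v_0+Bp\neq0$. At such a point, $v(\xi)=v_0+Bp$.

*Claim* (c). If $v_0,Mv_0,M^2v_0$ are independent, then $h$ is twisted.

*Proof of the claim.* Write $v_0=\sum w_r$, where the $w_r\neq0$ are eigenvectors of $B$ with distinct eigenvalues $\kappa_r$. By assumption there are at least three terms. Set

$$u(\lambda)=(\mathrm{Id}+\lambda B)^{-1}v_0=\sum_r\frac{w_r}{1+\lambda\kappa_r}.$$

For distinct $\lambda,\lambda'\in(0,1)$, the vectors $v_0,u(\lambda),u(\lambda')$ are independent. Indeed, a nontrivial combination of the functions $1$, $(1+\lambda\kappa)^{-1}$, $(1+\lambda'\kappa)^{-1}$ has at most two zeros $\kappa$.

The rational function $Bu\cdot u=\sum\kappa_r|w_r|^2(1+\lambda\kappa_r)^{-2}$ has a pole, so it is not identically zero. Choose a nondegenerate interval $[\lambda_1,\lambda_2]\subset(0,1)$ on which it does not vanish. On this interval set

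$$\mu(\lambda)=-\frac{2\,v_0\cdot u}{Bu\cdot u},\qquad p=\mu u,\qquad s(\lambda)=\mu+\lambda-\lambda_0.$$

Then $p$ satisfies (6), and $\mu\ne0$ because $v_0\cdot u>0$. Since $\lambda Bu=v_0-u$,

$$v_0+Bp=\Big(1+\frac\mu\lambda\Big)v_0-\frac\mu\lambda\,u(\lambda)\notin\mathbb Rv_0.$$

By (7), $s(\lambda)v_0\in O$, and the vector just displayed is $v(s(\lambda)v_0)$. Its values at $\lambda_1$ and $\lambda_2$, together with $v_0$, are independent. In particular $s(\lambda_1)\ne s(\lambda_2)$. By the continuity of $s$, (T1) and (T2) hold on the interval with these endpoints.

Claims (a), (b), and (c) prove (i).

*Claim* (d). If $v_0,Mv_0,M^2v_0$ are dependent, then $\mathscr S(h)$ is dense.

*Proof of the claim.* The space $\Pi=\operatorname{span}(v_0,Bv_0)$ is invariant under $B$. If $\xi\in\Pi\cap O$, then (7) gives $p\in\Pi$, whence $V(\xi)\subset\Pi$. Since $V(0)=\mathbb Rv_0$ and $\dim\Pi\le2$, the chain $\{0\}\subset\mathbb Rv_0\subset\Pi\subset\mathbb R^n$, with repetitions removed, is adapted to $h$. Every $p\in\partial f(0)$ equals $\nabla Q_1(\zeta_1)$, so $f$ is differentiable at $0$. Proposition 2 applies.

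Finally, if $h(0)=f(0)$, the chain $\{0\}\subset\mathbb R^n$ is adapted, and Proposition 2 applies again. This proves (ii). □

In the plane an adapted chain always exists. However, $f$ may have a corner at $0$, and a relaxed solution may then rest at a point where $\nabla g\ne0$. To deal with this we flatten the potential in one direction along whole strips. We give these strips irregular edges, so that no curve can travel vertically along them.

**Theorem 2.** *For every $h:\mathbb R^2\to\mathbb R$ satisfying* (G), *the set $\mathscr S(h)$ is dense in $\mathscr C(\mathbb R^2)$.*

*Proof.* If $0\in O$, choose a line $L\subset V(0)$ through the origin. Otherwise choose any line $L$ through the origin. After a rotation, $L=\mathbb R\times\{0\}$. The chain $\{0\}\subset L\subset\mathbb R^2$ is adapted to $h$, and

$$q(x)=\big((|x_1|-1)^+\big)^2+x_2^2-1,\qquad[-1,1]^2\subset K\subset[-2,2]\times[-1,1].$$

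Consider the continuous function

$$w(s)=\tfrac58+\tfrac18\sum_{k\ge1}\delta_k^{1/2}\cos(s/\delta_k),\qquad\tfrac12<w<\tfrac34.$$

It does not agree with any $C^1$ function on a set of positive measure. For, at a density point $s_0$ of such a set, $\delta_k^{-1/2}(w(s_0+\delta_k\sigma)-w(s_0))$ would tend to zero in measure for $\sigma\in[0,2\pi]$. This is impossible, since it equals $\frac18[\cos(s_0/\delta_k+\sigma)-\cos(s_0/\delta_k)]+o(1)$ uniformly.

Write $\|s\|=\operatorname{dist}(s,10\mathbb Z)$, and set

$$\Sigma=\{x:\|x_2\|>1,\ \|x_1\|\le w(x_2)\},\qquad U=\mathbb R^2\setminus(P\cup\Sigma).$$

The set $U$ is open.

*Claim* (a). There is a corrector, with $\rho>0$ exactly on $U$, whose model potentials have the following properties:

(i) $\partial_1q(x-j)+\partial_1R(x)\ne0$ for $x\in U$ and $j\in\Lambda$;

(ii) $\partial_1q(x-j)+\partial_1R(x)=0$ for $x\in\Sigma$ and $j$ active at $x$;

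(iii) for $i\in10\mathbb Z$ and every $x_2$, the function $G(\cdot,x_2)$ is nondecreasing on $[i-\frac12,i+1]$ and nonincreasing on $[i-1,i+\frac12]$.

*Proof of the claim.* Let $\beta\ge0$ be smooth and positive exactly on $\{\|x_2\|>1,\ \|x_1\|>w(x_2)\}$. Let $\chi\in C_c^\infty(-4,4)$ equal $1$ on $[-3,3]$. For $i\in10\mathbb Z$ and $|x_1-i|\le5$, set

$$R_0(x)=\chi(x_1-i)\,\Big|\int_i^{x_1}\beta(s,x_2)\,ds\Big|.$$

This function is smooth, because the integral vanishes for $|x_1-i|\le\frac12$, and it is zero on $P$. Taking $\beta+|\nabla\beta|$ uniformly small, we get $|R_0|,|\nabla R_0|\le\frac12$.

The continuous function $\omega(x)=2(\|x_1\|-1)^++\beta(x)$ is positive on $U$ and zero on $\Sigma$. Choose $\rho$ positive exactly on $U$, with

$$|\rho W|\le\tfrac12,\qquad|\nabla(\rho W)|\le\tfrac12\min(1,\omega).$$

If $|x_1-j_1|>3$, then $|\partial_1q(x-j)|>4$. If $|x_1-j_1|\le3$, then

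$$\partial_1q(x-j)+\partial_1R_0(x)=\operatorname{sgn}(x_1-j_1)\,\omega(x).$$

Since $\|x_1\|>\frac12$ on $U$, this gives (i).

Now let $|x_1-i|\le1$. If $j\in\Lambda$ and $d=|j_1-i|\ge10$, replacing $j$ by $(i,j_2)$ lowers $q^+(x-j)$ by at least $(d-2)^2-1>d$. So every active index has $j_1=i$, and $G_0$ does not depend on $x_1$ in this strip. There $\partial_1R$ vanishes where $\beta=0$, and has the sign of $x_1-i$ elsewhere. This gives (ii) and (iii).

Fix this corrector. Let $x$ be a free arc, let $p=(p_1,p_2)$ and $\gamma$ be as in Lemma 3, and set $E=\{t:x'(t)\in O\}$.

*Claim* (b). After removing a null set from $E$, we have $x(t)\in\Sigma$, $V(x'(t))=L$, and $p(t)\in\partial f(x'(t))$ for all $t\in E$, and the set $p_1(E)$ is countable.

*Proof of the claim.* For a.e. $t\in E$ with $x(t)\in U$, Lemmas 1 and 3(iii) give $x'(t)=0$. Then $0\in O$, so $L\subset V(x'(t))$, and Lemma 3(ii) gives $\gamma_1(t)=0$. This contradicts property (i). Hence $x(t)\in\Sigma$ a.e. on $E$. There $\gamma$ is a nonzero vertical vector, by property (ii), so Lemma 3(ii) yields $V(x'(t))=L$.

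On the open set of times where $\|x_2\|>1$ and $\|x_1\|<w(x_2)$, we have $p_1'=0$ a.e. Thus $p_1$ takes countably many values there.

At the other times of $E$, $x_1=i\pm w(x_2)$ for some $i\in10\mathbb Z$. We show that $x_2'=0$ at almost all of them. A Lipschitz curve agrees, together with its derivative, with a $C^1$ curve outside a set of arbitrarily small measure. So if the assertion failed, there would be a $C^1$ curve $\varphi$, with $\varphi_2'\ne0$ on an interval, such that $\varphi_1=i\pm w(\varphi_2)$ on a subset of positive measure of that interval, for a fixed $i$ and a fixed sign. Then $w$ would agree with $\pm(\varphi_1\circ\varphi_2^{-1}-i)$ on a set of positive measure, which is impossible.

At almost all of these times, therefore, $x'\in L$, and the convex function $f(\cdot,0)$ is affine near $x_1'$ with slope $p_1$. There are only countably many such slopes.

*Claim* (c). There is a curve $y$ with the same endpoints as $x$ such that $J(y)\le J^{**}(x)$.

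*Proof of the claim.* We apply the rearrangement of [A-C] and [C-M] on each level set of $p_1$. For $t\in E$ set

$$u_\pm(t)=\max\{s\ge0:x'(t)\pm(s,0)\in C(p(t))\}.$$

By Lemma 1 these numbers are well defined and positive. The properties of $C$ show that $u_\pm$ are measurable and bounded by a constant $N$.

Divide $[t_0,t_1]$ into finitely many intervals $I$, on each of which $N|I|\le\frac18$ and the oscillation of $x_1$ is at most $\frac18$. If $I\cap E=\emptyset$, set $y=x$ on $I$. Otherwise $|x_1(t_*)-i|\le\frac34$ for some $t_*\in I$ and $i\in10\mathbb Z$. Assume $x_1(t_*)\ge i$; the other case is symmetric.

For each $c\in p_1(E\cap I)$, let $F_c=\{t\in E\cap I:p_1(t)=c\}$. By continuity there is $\tau_c$ such that

$$\int_{F_c\cap\{t<\tau_c\}}u_-\,dt=\int_{F_c\cap\{t>\tau_c\}}u_+\,dt.$$

Let $z$ be the Lipschitz function that vanishes at the left end of $I$ and satisfies

$$z'=-u_-\ \text{ on }F_c\cap\{t<\tau_c\},\qquad z'=u_+\ \text{ on }F_c\cap\{t>\tau_c\},\qquad z'=0\ \text{ on }I\setminus E.$$

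Each $F_c$ contributes to $z$ a nonpositive function vanishing at both ends of $I$. Hence $z$ vanishes at both ends, $-\frac18\le z\le0$, and

$$\int_Ip_1z'\,dt=\sum_cc\int_{F_c}z'\,dt=0.$$

Set $y=x+(z,0)$. On $E\cap I$ we have $y'\in C(p)$ a.e., so $h(y')=f(x')+p_1z'$. This identity also holds a.e. on $I\setminus E$, where $y'=x'\notin O$. Therefore $\int_Ih(y')=\int_If(x')$.

Finally, $i-\frac14\le y_1\le x_1\le i+\frac78$ on $I$, so $G(y)\le G(x)$ by property (iii). Summing over the intervals proves the claim.

The same argument applies to $\lambda h$, with the same corrector. Proposition 1 now gives the theorem. □

*Remarks.* (a) Let $h$ be as in Theorem 1(i), and let $u$ be small in the norm of $C^2(\mathbb R^n)$. Then $h+u=\min(Q_1+u,Q_2+u)$ is covered by the theorem. So there is a nonempty open set of pairs $(g,u)$, in $\mathscr C\times C^2$, for each of which some boundary value problem has no solution.

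Uniform perturbations behave differently. Let $h$ be continuous and satisfy (G), let $\ell$ be an affine function supporting $f$ at $0$, and set $h_\varepsilon=\max(h,\ell+\varepsilon)$. Then $|h_\varepsilon-h|\le\varepsilon$, and $h_\varepsilon=\ell+\varepsilon$ near each of the points that Lemma 1 associates with $0$. Hence $h_\varepsilon^{**}$ is affine near $0$. By Proposition 2, with the chain $\{0\}\subset\mathbb R^n$, the set $\mathscr S(h_\varepsilon)$ is dense in every dimension.

(b) The dense set constructed in Theorem 2 depends on $h$ only through the line $L$. Some dependence is unavoidable. If $g\in\mathscr C(\mathbb R^2)$ has a pit, let $X$ be as in the proof of Theorem 1, and choose $\nu\neq0$ so that $\nu\cdot x$ has a single maximum point on $X$. For a nonzero $v\perp\nu$ and $h(\xi)=\min(|\xi-v|^2,|\xi+v|^2)$, the argument of Claim (a) of that proof, with $\xi=0$, gives $g\notin\mathscr S(h)$.

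Thus one dense set serves all $h$ for $n=1$ [C-M], the dense set must depend on $h$ for $n=2$, and it need not exist for $n\ge3$.

(c) In Theorem 1(i), the boundary data for which existence fails depend on $g$. The theorem makes no assertion about density for a single prescribed triple $(T,a,b)$.
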